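\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ml}{\mathtt{ml}}
\newcommand{\conv}{\mathtt{conv}}

\begin{document}

\title{Polytopes as Sparse Polynomial Zonotopes: Polynomial Size from Rational Halfspaces and Degree Two from Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kochdumper and Althoff proved that every bounded polytope is a sparse polynomial zonotope. Their construction lists all vertices, so its size can be exponential in the number of halfspaces, and its degree grows with the number of vertices. We strengthen their theorem in both respects. First, every bounded polytope given by rational halfspaces, and every rational constrained zonotope, can be converted exactly in polynomial time, with no exponent larger than two. More generally, a polytope with rational vertices of polynomial bit length has a rational representation of polynomial size if and only if a Boolean circuit of polynomial size generates it. Second, every bounded polytope, rational or not, has a multilinear representation of degree at most two, with a number of generators polynomial in the number of vertices. The two results cannot be merged: requiring either multilinearity or degree two forces exponentially many generators for some rational polytopes with linearly many halfspaces.
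\end{abstract}

\begin{IEEEkeywords}
Sparse polynomial zonotopes, polytopes, constrained zonotopes, quadratic zonotopes, representation size.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{nitial} sets and input sets in formal verification are often specified by linear inequalities, while reachable sets of nonlinear systems are better captured by polynomial parameterizations. A representation of the second kind subsumes one of the first kind computationally only if the conversion between them is cheap. This paper determines the cost of converting a polytope to a sparse polynomial zonotope (SPZ).

\subsection{State of the Art}

Polynomial zonotopes originate in \cite{Althoff2013}, and those of degree two are known as quadratic zonotopes \cite{Adje2015}. Kochdumper and Althoff introduced the sparse form and showed that it can express every bounded polytope \cite[Thm.~1]{SPZ}. Their conversion \cite[Alg.~1]{Zrep} merges the $r$ vertices along a binary tree. The result is a multilinear SPZ, called a Z-representation, with $\cO(r^2)$ generators and degree up to $\lceil\log_2 r\rceil$. The M-representation of Sigl and Althoff \cite[Thm.~3.2]{Mrep} takes the factors from $[0,1]$ and needs only $r$ vectors, at degree $r-1$. Both can be shorter for special polytopes such as zonotopes. In general, however, they start from the vertices, whose number can be exponential in the number of halfspaces.

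In real algebraic geometry, Fernando and Ueno proved that a finite union of $n$-dimensional polytopes in $\R^n$ is a polynomial image of $[-1,1]^n$ if it is connected by analytic paths \cite[Thm.~1.4, Lem.~2.10]{FU}. This settles the minimal number of factors, but gives no polynomial bound on the number of monomials in terms of the halfspaces. They also observe that a simplex is a quadratic image of a ball \cite[Lem.~2.5]{FU}; their map from the cube onto the ball has a degree that grows with the dimension.

Zonotope bundles \cite{Bundles}, constrained zonotopes \cite{Scott2016}, and constrained polynomial zonotopes \cite{CPZ} describe halfspace polytopes compactly because they admit intersections or constraints. Likewise, a $0/1$-polytope whose vertices are recognized by a small circuit is a projection of a \emph{face} of a small correlation polytope, by an observation of Maksimenko strengthened in \cite[Sec.~6.3]{FMPT}. Passing to a face is again a constraint. The factors of an SPZ are unconstrained, so every factor value has to yield a point of the polytope. To our knowledge, neither a conversion of polynomial size from halfspaces nor a conversion of degree two was known.

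\subsection{Overview}

We obtain the following results, which Tab.~\ref{tab:compare} compares with earlier conversions: a) rational halfspace polytopes and their rational affine images can be converted in polynomial time (Thm.~\ref{thm:halfspace}), b) the smallest size of a rational SPZ for a polytope is characterized by circuit size, up to polynomials that also involve the bit length of a vertex (Thm.~\ref{thm:circuit}), c) every polytope is a multilinear quadratic zonotope (Thm.~\ref{thm:quadratic}), and d) result a) becomes false if the SPZ has to be multilinear (Thm.~\ref{thm:lowerML}) or of degree two (Thm.~\ref{thm:lowerQuad}).

Sec.~\ref{sec:spz} provides two elementary operations. We prove a) and b) in Sec.~\ref{sec:size}, c) in Sec.~\ref{sec:degree}, and d) in Sec.~\ref{sec:lower}.

\begin{table}[t]
\centering
\caption{Upper bounds for a polytope of dimension $d$ given by $r$ real vertices or by rational halfspaces with $L$ bits in total. The factors in \cite{Mrep} range over $[0,1]$.}
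\label{tab:compare}
\begin{tabular}{l l c c c}
\toprule
\textbf{Method} & \textbf{Input} & \textbf{Generators} & \textbf{Degree} & \textbf{Exponents}\\
\midrule
\cite{SPZ,Zrep} & vertices & $\cO(r^2)$ & $\lceil\log_2 r\rceil$ & $\le 1$\\
\cite{Mrep} & vertices & $r$ & $r-1$ & $\le 1$\\
Thm.~\ref{thm:halfspace} & halfspaces & $L^{\cO(1)}$ & $L^{\cO(1)}$ & $\le 2$\\
Thm.~\ref{thm:quadratic} & vertices & $\cO(dr^2\log r)$ & $2$ & $\le 1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Polytopes are always convex, bounded, and non-empty. We write $\conv$ for the convex hull, $\oplus$ for the Minkowski sum, and $A_{(\cdot,j)}$ for column $j$ of a matrix $A$. A \emph{sign vector} has entries in $\{-1,1\}$. The \emph{bit length} of rational data is the length of its binary encoding. Running times count bit operations, except in Sec.~\ref{sec:degree}, where the data are real and we count arithmetic operations. All constants hidden by $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute; in particular, the dimension is never fixed.

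\section{Sparse Polynomial Zonotopes}
\label{sec:spz}

\begin{definition}
(SPZ) \cite[Def.~1]{SPZ} A generator matrix $G\in\R^{n\times h}$ and an exponent matrix $E\in\mathbb{N}_0^{p\times h}$ define the SPZ $f([-1,1]^p)$, where
\[
f(\alpha)=\sum_{i=1}^h\bigg(\prod_{k=1}^p\alpha_k^{E_{(k,i)}}\bigg)G_{(\cdot,i)}.
\]
It has $p$ factors and $h$ generators. Its degree is the largest column sum of $E$, and it is multilinear if $E\in\{0,1\}^{p\times h}$. It is rational if $G$ is, and its size is then the bit length of $(G,E)$.
\end{definition}

An independent generator in the sense of \cite{SPZ} is a generator with its own factor of exponent one, so we need not treat it separately. We specify an SPZ by its map $f$, and the \emph{image} of $f$ always means $f([-1,1]^p)$.

\subsection{Multilinear Reduction}

The operation $\ml$ replaces every exponent of a polynomial map by its remainder modulo two. It increases neither the degree nor the number of monomials, and it preserves the values at sign vectors. Afterwards, only these values matter for containment (see also \cite[Prop.~5]{Zrep}):

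\begin{proposition}
(Multilinear Maps) If $f$ is multilinear, its image is contained in $\conv(f(\{-1,1\}^p))$.
\label{prop:ml}
\end{proposition}

\begin{proof}
We have $f(\alpha)=\Ex f(\sigma)$, where $\sigma_1,\dots,\sigma_p$ are independent random signs with $\Ex\sigma_k=\alpha_k$.
\end{proof}

\subsection{Convex Combination}

The next operation uses the chain weights of \cite[Thm.~3.2]{Mrep}.

\begin{proposition}
(Convex Combination) Let $f_0,\dots,f_J$ have disjoint sets of factors. With new factors $\gamma_1,\dots,\gamma_J$ and $\gamma_{J+1}:=0$, the image of
\[
\sum_{j=0}^J\omega_jf_j,\qquad \omega_j=\gamma_1^2\cdots\gamma_j^2\,(1-\gamma_{j+1}^2),
\]
consists of all convex combinations of points $x_0,\dots,x_J$ with $x_j$ in the image of $f_j$. The total number of generators at most doubles.
\label{prop:comb}
\end{proposition}

\begin{proof}
The weights are non-negative, and their sum telescopes to one. A prescribed probability vector $\pi$ is obtained with $\gamma_j^2=(\sum_{i\ge j}\pi_i)/(\sum_{i\ge j-1}\pi_i)$, where $0/0:=0$. Each $\omega_j$ has at most two monomials.
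\end{proof}

\section{Conversion with Polynomial Size}
\label{sec:size}

Instead of listing the vertices, we let the factors encode a computation that produces one. If the computation is faulty, a sparse test polynomial contracts the result into a simplex inside the polytope.

\begin{definition}
(Generating Circuit) A circuit of size $s$ has $s$ wires, each of which is an input bit or a NAND gate applied to two earlier wires. Suppose that, for each input, a fixed list of distinct wires holds the binary digits of some $\nu\in\mathbb{Z}^n$ and of an integer $\delta\ge1$. We call $\nu/\delta$ an output, and we say that the circuit generates the convex hull of its outputs.
\end{definition}

We assume that there is at least one input bit and one gate. An assignment of bits to all wires is \emph{consistent} if every gate has the correct value. A bit $b$ is stored in a factor as the sign $(-1)^b$. We freely use that a polynomial-time computation on inputs of a given length can be turned into a circuit in polynomial time \cite[Ch.~6]{AroraBarak}.

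\subsection{Consistency Test}

We encode the gates by a polynomial identity over a finite field. This encoding is the quadratic arithmetic program of Gennaro et al.\ \cite{GGPR}. It suits SPZs because the parity of any number of bits is a single monomial in their signs.

\begin{proposition}
(Test) Given a circuit of size $s$ and $\varepsilon$ with $1/\varepsilon\in\mathbb{N}$, one can compute a multilinear polynomial $T(y,w)$ with rational coefficients and at most $(4s/\varepsilon)^4$ monomials, where $y$ has one entry per wire, such that for sign vectors $y,w$:
\begin{enumerate}
\item[(i)] $0\le T(y,w)\le1$;
\item[(ii)] $T(y,w)\le\varepsilon$ if $y$ is not consistent;
\item[(iii)] for each consistent $y$ there is a $w$ with $T(y,w)=1$.
\end{enumerate}
The complexity is polynomial in $s/\varepsilon$.
\label{prop:test}
\end{proposition}

\begin{proof}
Let $\mathbb{K}$ be the field with $2^k$ elements, where $2s/\varepsilon\le2^k<4s/\varepsilon$. We write its elements as $k$ bits in a fixed basis over $\mathbb{F}_2$. Assign distinct elements $\tau_g\in\mathbb{K}$ to the gates $g=1,\dots,s_0$, where $s_0\le s$. Let $b_g,b'_g$ be the bits that $y$ assigns to the predecessors of $g$, and $b''_g$ the bit it assigns to $g$. The gate is correct if and only if $b_gb'_g+b''_g+1=0$ in $\mathbb{F}_2$.

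Let $U,V,W\in\mathbb{K}[X]$ be the polynomials of degree less than $s_0$ with
\[
U(\tau_g)=b_g,\quad V(\tau_g)=b'_g,\quad W(\tau_g)=b''_g+1,
\]
and let $Z=\prod_g(X-\tau_g)$. The vector $w$ has $sk$ entries, which encode the coefficients of an arbitrary $H\in\mathbb{K}[X]$ of degree less than $s$. On sign vectors we define
\[
R=UV+W+HZ,\qquad T=2^{-k}\,\big|\{\tau\in\mathbb{K}\mid R(\tau)=0\}\big|.
\]
Property (i) is immediate. If gate $g$ is incorrect, then $R(\tau_g)\ne0$. Thus $R$ is a non-zero polynomial of degree less than $2s$, and $T\le2s/2^k\le\varepsilon$, which is (ii). If all gates are correct, then $Z$ divides $UV+W$. The quotient has degree less than $s$, and choosing it for $H$ gives $R=0$ because $\mathbb{K}$ has characteristic two. This is (iii).

To count monomials, fix $\tau\in\mathbb{K}$. By Lagrange interpolation, the three field elements
\[
U(\tau),\qquad V(\tau),\qquad W(\tau)+H(\tau)Z(\tau)
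\]
are $\mathbb{F}_2$-affine functions of the bits of $(y,w)$. In sign notation, each of their $3k$ bits is therefore plus or minus a monomial in $(y,w)$. The indicator of $R(\tau)=0$ depends only on these $3k$ signs, so it is a real multilinear polynomial in them with at most $2^{3k}$ terms. We substitute the monomials, average over $\tau$, and apply $\ml$. At most $2^{4k}$ monomials remain.

Complexity: The field can be constructed by exhaustive search for an irreducible polynomial. The coefficients of the indicator are a Walsh--Hadamard transform of length $2^{3k}$. These steps and the interpolation take time polynomial in $s$ and $2^k$.
\end{proof}

\subsection{Selection of Points}

The test does not vanish on faulty computations, so we need coordinates in which the polytope is not thin. We use an affine version of the barycentric spanners of \cite{AK}.

\begin{definition}
(Spanner) A spanner of a $d$-dimensional polytope $\cP$ consists of affinely independent rational points $v_0,\dots,v_d\in\cP$ whose barycentric coordinate functions $\lambda_0,\dots,\lambda_d$ satisfy $|\lambda_i(x)|\le2$ for all $x\in\cP$.
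\end{definition}

A second difficulty is that the outputs have different denominators. We resolve it with one Newton step for the reciprocal, whose error has a fixed sign.

\begin{proposition}
(Selection) Given a circuit that generates $\cP$ and a spanner of $\cP$, one can compute a rational SPZ $\cS\subseteq\cP$ with exponents at most two that contains all outputs. The complexity is polynomial in the size of the circuit and the bit length of the spanner.
\label{prop:select}
\end{proposition}

\begin{proof}
Let $\bar v$ be the mean of $v_0,\dots,v_d$, and define
\[
\Phi(t)=\bar v+\sum_{i=0}^dt_i\,(v_i-\bar v),\qquad t\in\R^{d+1}.
\]
For $x\in\cP$ and $\theta\in[0,1]$, convexity gives
\begin{equation}
\Phi(\theta\lambda(x))=\bar v+\theta\,(x-\bar v)\in\cP.
\label{eq:radial}
\end{equation}
The barycentric coordinates of $\Phi(t)$ are $t_i+(1-\sum_jt_j)/(d+1)\ge1/(d+1)-2\|t\|_\infty$. Hence
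\begin{equation}
\|t\|_\infty\le\frac1{2(d+1)}\quad\Longrightarrow\quad\Phi(t)\in\cP.
\label{eq:small}
\end{equation}

We extend the circuit so that, from its output $x$, it computes integers $\mu_0,\dots,\mu_d$ and $\delta'\ge1$ with $\lambda_i(x)=\mu_i/\delta'$. Let $\ell$ be a polynomial bound, valid for all inputs, on the number of digits of $\delta'$. The circuit multiplies these integers by a common power of two so that $\bar\delta:=2^{-\ell}\delta'\in[1/2,1)$. It then computes
\[
a_i=\lambda_i(x)\,\bar\delta=2^{-\ell}\mu_i,\qquad a'_i=\lambda_i(x)\,\bar\delta^2=2^{-2\ell}\mu_i\delta'.
\]
Each of these numbers is an integer multiple of $2^{-2\ell}$ in $(-2,2)$, and we store it on wires $b_0,\dots,b_{2\ell+1}$ in the form
\[
-2+\sum_{j=0}^{2\ell+1}2^{\,j-2\ell}\,b_j.
\]
This formula defines affine functions $a_i(y)$ and $a'_i(y)$ of the signs $y$ of all wires of the extended circuit. Their values lie in $[-2,2]$ for \emph{every} sign vector $y$, consistent or not.

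Let $T$ be the test for the extended circuit with $\varepsilon=1/(32(d+1))$. With one more factor $\beta$ and $z=(3+\beta)/2\in[1,2]$, we define $\cS$ as the image of
\[
f(y,w,\beta)=\Phi(t),\qquad t_i=2z\,\ml(Ta_i)-z^2\,\ml(Ta'_i).
\]
The map $f$ is multilinear in $(y,w)$ and at most quadratic in $\beta$. Fix $\beta$, and let $y,w$ be sign vectors. If $y$ is not consistent, then $|t_i|\le(8+8)\varepsilon$, so $f\in\cP$ by \eqref{eq:small}. If $y$ is consistent with output $x$, then
\begin{equation}
t=\theta\lambda(x),\qquad\theta=T(y,w)\,\big(1-(1-\bar\delta z)^2\big).
\label{eq:newton}
\end{equation}
Since $\bar\delta z\in[1/2,2]$, we have $\theta\in[0,1]$, so $f\in\cP$ by \eqref{eq:radial}. Applying Prop.~\ref{prop:ml} for each fixed $\beta$ proves $\cS\subseteq\cP$.

Conversely, an output $x$ belongs to some consistent $y$. Choose $w$ with $T(y,w)=1$ and $z=1/\bar\delta\in[1,2]$. Then $\theta=1$ in \eqref{eq:newton}, and $f=x$.

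Complexity: The extended circuit has polynomial size $s'$ and can be built in polynomial time. By Prop.~\ref{prop:test}, the same holds for $f$, which has at most $3(s'+1)(128(d+1)s')^4$ generators.
\end{proof}

\begin{proposition}
(Conversion Circuit) Under the assumptions of Prop.~\ref{prop:select}, one can compute, again with polynomial complexity, a rational SPZ with exponents at most two that equals $\cP$.
\label{prop:convert}
\end{proposition}

\begin{proof}
Apply Prop.~\ref{prop:comb} to $d+1$ copies of $\cS$ with disjoint factors (compare \cite[Cor.~2.15]{FU}). The result lies in $\cP$ by convexity. It contains $\cP$ because, by Carath\'eodory's theorem, each point of $\cP$ is a convex combination of $d+1$ outputs.

Complexity: The number of generators grows by a factor of at most $2(d+1)$.
\end{proof}

\subsection{Halfspaces and Constrained Zonotopes}

We can now prove the main result.

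\begin{theorem}
(Conversion Halfspaces) Let
\[
\cP=\{c+M\xi\mid A\xi\le b\}\subset\R^n,
\]
where $c,M,A,b$ are rational with total bit length $L$, and $\{\xi\mid A\xi\le b\}$ is non-empty and bounded. A rational SPZ with exponents in $\{0,1,2\}$ that equals $\cP$ can be computed deterministically in time $L^{\cO(1)}$. In particular, it has $L^{\cO(1)}$ factors and generators.
\label{thm:halfspace}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:convert}, it suffices to construct a circuit and a spanner. Let $\mathcal{Q}=\{\xi\mid A\xi\le b\}$, and let $\mathcal{W}\subseteq\cP$ be the image of the vertex set of $\mathcal{Q}$. By Cramer's rule, each vertex of $\mathcal{Q}$ has the form $\nu/\delta$ with $\delta\ge1$ and integers of at most $L^{\cO(1)}$ digits. Linear programming finds, in polynomial time, a point of $\mathcal{W}$ that maximizes a given rational linear function over $\cP$ \cite[Ch.~13, 14]{Schrijver}.

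The circuit reads integers $\nu,\delta$ of this length. If $\delta\ge1$ and $A\nu\le\delta b$, it outputs $c+M\nu/\delta$; otherwise it outputs a fixed point of $\mathcal{W}$. All outputs lie in $\cP$, and they include $\mathcal{W}$, so the circuit generates $\cP$.

For the spanner we follow the exchange procedure of \cite{Lenstra,AK}. Start with any $v_0\in\mathcal{W}$. Given affinely independent $v_0,\dots,v_j\in\mathcal{W}$, take a basis of the linear functions that are constant on these points, and maximize and minimize each basis element over $\cP$. This either yields $v_{j+1}\in\mathcal{W}$ outside their affine hull or shows that $j=\dim\cP$. Next, maximize and minimize each $\lambda_i$ over $\cP$. Whenever this gives $x\in\mathcal{W}$ with $|\lambda_i(x)|>2$, replace $v_i$ by $x$ and repeat. When no exchange is possible, we have a spanner.

Complexity: An exchange multiplies the Gram determinant of $v_1-v_0,\dots,v_d-v_0$ by $\lambda_i(x)^2>4$. All points come from $\mathcal{W}$, so this determinant is always a positive rational number of bit length $L^{\cO(1)}$. There are therefore at most $L^{\cO(1)}$ exchanges.
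\end{proof}

The halfspace representation is the case $c=0$, $M=I$. Non-empty rational constrained zonotopes and zonotope bundles are covered as well, since both are affine images of a cube intersected with linear equations.

\subsection{Characterization of the Representation Size}

Circuits describe exactly which polytopes with short rational vertices have small SPZs.

\begin{theorem}
(Characterization) Let $\cP\subset\R^n$ be a polytope each of whose vertices is rational with bit length at most $L$.
\begin{enumerate}
\item[(a)] If a circuit of size $s$ generates $\cP$, then $\cP$ is a rational SPZ of size $s^{\cO(1)}$ with exponents at most two.
\item[(b)] If $\cP$ is a rational SPZ of size $\sigma$, with arbitrary exponents, then a circuit of size $(\sigma+L)^{\cO(1)}$ generates $\cP$.
\end{enumerate}
\label{thm:circuit}
\end{theorem}

\begin{proof}
(a) Let $d=\dim\cP$, and choose outputs $v_0,\dots,v_d$ that span a simplex of maximal $d$-dimensional volume. Replacing $v_i$ by an output $x$ multiplies the volume by $|\lambda_i(x)|$. Thus $|\lambda_i|\le1$ on all outputs, and hence on $\cP$. This spanner has bit length $s^{\cO(1)}$, and Prop.~\ref{prop:convert} applies.

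(b) The polytope is the solution set of a system of inequalities, each of bit length polynomial in $n$ and $L$ \cite[Thm.~10.2]{Schrijver}, and $n\le L$. After clearing denominators, we find $B=L^{\cO(1)}$ with two properties. First, $\cP$ is described by integer inequalities $a^Tx\le b$ with $\|a\|_1\le2^B$. Second, every vertex is \emph{short}, meaning that it has the form $\nu/\delta$ with integers satisfying $\|\nu\|_\infty\le2^B$ and $1\le\delta\le2^B$. A short point outside $\cP$ violates an inequality by at least $2^{-B}$. Its distance from $\cP$ in the maximum norm is therefore at least $\rho:=2^{-2B}$.

Let $f$ be the map of the SPZ. Its Lipschitz constant on the cube is at most $2^{\cO(\sigma)}$. Hence there is a dyadic grid in $[-1,1]^p$, with $\cO(\sigma+B)$ digits per coordinate, whose image comes within $\rho/4$ of every point of $\cP$. The circuit reads a short point $x$ and a grid point $\alpha$, and computes $\tilde f$ with $\|\tilde f-f(\alpha)\|_\infty\le\rho/4$. It outputs $x$ if $\|\tilde f-x\|_\infty\le\rho/2$. Otherwise, or if the input is malformed, it outputs a fixed vertex. An accepted $x$ is within $3\rho/4$ of $\cP$, so it lies in $\cP$. Every vertex is accepted for a suitable $\alpha$.

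To compute $\tilde f$, we evaluate the monomials by repeated squaring and multiplication, rounding toward zero. All intermediate values lie in $[-1,1]$, so each of the $\sigma^{\cO(1)}$ multiplications at most doubles the largest error and adds one rounding error. The entries of $G$ have absolute value at most $2^\sigma$. A working precision of $(\sigma+B)^{\cO(1)}$ digits is thus sufficient.
\end{proof}

Unlike Thm.~\ref{thm:halfspace}, part (a) only asserts existence, because a spanner may be hard to find for a general circuit.

\begin{example}
A circuit of polynomial size can test whether an edge set is a tour through $k$ cities, and output its incidence vector if so and a fixed tour otherwise. The traveling salesman polytope is therefore an SPZ of size $k^{\cO(1)}$. Every polytope that projects onto it has $2^{\Omega(\sqrt k)}$ facets \cite{FMPTW}, so a constrained zonotope needs $2^{\Omega(\sqrt k)}$ generators. The conversion in Thm.~\ref{thm:halfspace} thus has no converse of polynomial size.
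\end{example}

\section{Conversion with Degree Two}
\label{sec:degree}

We return to arbitrary real polytopes. Prop.~\ref{prop:comb} raises the degree, so we use Minkowski sums instead. The building block is a quadratic set inside $\cP$ that contains a small copy of $\cP$ at every vertex. Selecting an index by squared Hadamard coefficients is the idea of the Bernstein--Vazirani algorithm \cite{BV}. We add a correction term whose validity rests on the integrality of these coefficients.

\subsection{Selection of Corners}

\begin{proposition}
(Corners) Let $N\ge2$ be a power of two, $\cV=\{v_1,\dots,v_N\}\subset\R^n$ with repetitions allowed, and $\cP=\conv(\cV)$. There is a multilinear SPZ $\cS$ of degree at most two, with $2N-1$ factors and at most $2N^2$ generators, such that
\begin{equation}
(1-\eta)\cV\oplus\eta\cP\subseteq\cS\subseteq\cP\quad\text{for all }\eta\in[0,N^{-2}].
\label{eq:corners}
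\end{equation}
The complexity of the construction is $\cO(nN^3)$.
\label{prop:corners}
\end{proposition}

\begin{proof}
Let $H\in\{-1,1\}^{N\times N}$ be the Sylvester--Hadamard matrix. It is symmetric, its first row consists of ones, and $H^2=NI$. With factors $\alpha_2,\dots,\alpha_N$ and $\beta_1,\dots,\beta_N$, set
\begin{gather*}
x=[1~\alpha_2~\dots~\alpha_N]^T,\qquad u=\tfrac1NHx,\\
z_i=\frac{1+\beta_i}{2N^2}\in[0,N^{-2}],\qquad\zeta=\sum_{i=1}^Nz_i\in[0,N^{-1}].
\end{gather*}
We define $\cS$ as the image of
\[
f=\ml\bigg(\sum_{i=1}^Nq_iv_i\bigg),\qquad q_i=u_i\,(u_i-\zeta)+z_i.
\]
Here $\ml$ only replaces the squares $\alpha_j^2$ by one. Thus $f=\sum_iq_iv_i$ whenever $x$ is a sign vector, for every $\beta\in[-1,1]^N$.

For such an $x$, we have $\sum_iu_i^2=\|x\|_2^2/N=1$ and $\sum_iu_i=(Hu)_1=x_1=1$. Hence $\sum_iq_i=1-\zeta+\zeta=1$. Moreover, $Nu_i$ is an integer, so either $u_i\le0$ or $u_i\ge1/N\ge\zeta$. In both cases $q_i\ge0$. It follows that $f\in\cP$, and Prop.~\ref{prop:ml} gives $\cS\subseteq\cP$.

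For $x=H_{(\cdot,j)}$, whose first entry is one, $u$ is the $j$-th unit vector, and
\[
f=(1-\zeta)\,v_j+\sum_{i=1}^Nz_iv_i.
\]
Taking $z=\eta\pi$ for an arbitrary probability vector $\pi$ proves the first inclusion in \eqref{eq:corners}.

Complexity: There are $1+N(2N-1)\le2N^2$ multilinear monomials of degree at most two in $2N-1$ factors. Each generator is a linear combination of $v_1,\dots,v_N$.
\end{proof}

\subsection{Polytopes as Quadratic Zonotopes}

\begin{theorem}
(Conversion Degree Two) Every $d$-dimensional polytope $\cP\subset\R^n$ with $r\ge2$ vertices is a multilinear SPZ of degree at most two with $\cO(dr\log r)$ factors and $\cO(dr^2\log r)$ generators. Computing the generators from the vertices has complexity $\cO(nr^3\log r)$.
\label{thm:quadratic}
\end{theorem}

\begin{proof}
Let $\cV$ be the vertex set, $N$ the power of two with $r\le N<2r$, and $\cS$ the set from Prop.~\ref{prop:corners}. Put $\theta=d/(d+1)$. Each point of $\cP$ is a convex combination of $d+1$ vertices, one of which has weight at least $1-\theta$. Hence $\cP=(1-\theta)\cV\oplus\theta\cP$. Applying this identity $J=3(d+1)\log_2N$ times yields
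\begin{equation}
\cP=\big((1-\theta)\cV\oplus\theta^J\cP\big)\oplus\bigoplus_{j=1}^{J-1}(1-\theta)\theta^j\,\cV.
\label{eq:greedy}
\end{equation}
Let $\omega_0=1-\theta+\theta^J$ and $\omega_j=(1-\theta)\theta^j$ for $1\le j<J$. These weights sum to one. The first summand in \eqref{eq:greedy} equals $\omega_0((1-\eta)\cV\oplus\eta\cP)$ with
\[
\eta=\theta^J/\omega_0\le(d+1)\,e^{-J/(d+1)}\le N^{-2},
\]
where we used $d+1\le N$. By \eqref{eq:corners}, applied with this $\eta$ and with $\eta=0$,
\[
\cP\subseteq\bigoplus_{j=0}^{J-1}\omega_j\cS\subseteq\bigoplus_{j=0}^{J-1}\omega_j\cP=\cP.
\]
The Minkowski sum of the sets $\omega_j\cS$ is represented by adding their maps with disjoint factors. This preserves the degree and multilinearity, and it uses $J(2N-1)$ factors and at most $2JN^2$ generators.

Complexity: Constructing $\cS$ and scaling $J$ copies of its generators costs $\cO(nN^3+nJN^2)=\cO(nr^3\log r)$.
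\end{proof}

The degree is optimal, since an SPZ of degree one is centrally symmetric and cannot be a triangle.

\section{Lower Bounds}
\label{sec:lower}

We now show that Thm.~\ref{thm:halfspace} can have neither of the two structural properties in Thm.~\ref{thm:quadratic}. Both bounds hold for arbitrary real generators and use no complexity-theoretic assumption.

\subsection{Multilinear Representations}

Let $t(x)=1-\sum_{i=1}^n2^{i-1}x_i$, and consider
\begin{equation}
\cP_n=\{x\in\R^n\mid0\le x_i\le t(x),~i=1,\dots,n\}.
\label{eq:Pn}
\end{equation}
This subset of $[0,1]^n$ is given by $2n$ halfspaces of total bit length $\cO(n^3)$. For $y\in\{0,1\}^n$, put $k(y)=1+\sum_i2^{i-1}y_i$. The equations $x_i=y_it(x)$ have the unique solution $y/k(y)$, at which $t=1/k(y)$, so this point is a vertex. There are no other vertices, because $t>0$ on $\cP_n$ and thus at most one of the two inequalities for each $i$ can be active.

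\begin{theorem}
(Multilinear Lower Bound) Every multilinear SPZ that equals $\cP_n$ has at least $(2^n-1)/(2n)$ generators. The same holds if the factors range over $[0,1]$.
\label{thm:lowerML}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:ml}, after rescaling the factors if necessary, each vertex of $\cP_n$ is the image of a vertex of the factor cube. There, all monomials take values in $\{-1,0,1\}$. The linear function $1-t$ takes the values $w_k=1-1/k$, $k=1,\dots,2^n$, at the vertices of $\cP_n$. Applying it to the $h$ generators, we obtain
\[
w=Sg\quad\text{with}\quad S\in\{-1,0,1\}^{2^n\times h},\quad g\in\R^h.
\]
Let $\rho\le\min(h,2^n)$ be the rank of $S$, and let $S_0$ be a non-singular $\rho\times\rho$ submatrix, with rows $k_1,\dots,k_\rho$. The columns of $S$ that meet $S_0$ span the column space of $S$. Thus $w$ is a combination of these columns, and the coefficient vector must be $S_0^{-1}[w_{k_1}~\dots~w_{k_\rho}]^T$. By Cramer's rule, $Dw$ is an integer vector for
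\[
D=|\det S_0|\,k_1\cdots k_\rho\le\rho!\,2^{n\rho}\le2^{2nh}.
\]
Consequently, every $k\le2^n$ divides $D$. Since $\operatorname{lcm}(1,\dots,K)\ge2^{K-1}$ for all $K\ge1$ \cite{Farhi}, we conclude that $2nh\ge2^n-1$.
\end{proof}

The exponent two in Thm.~\ref{thm:halfspace} is therefore optimal, and no conversion to the Z-representation or the M-representation can achieve polynomial size. The theorem also explains the lack of an intersection algorithm noted in \cite[Sec.~3.2.4]{Zrep}. Indeed, $\cP_n$ is the intersection of the parallelotopes $[0,1]^n$ and $\{x\mid0\le t(x)-x_i\le1~\forall i\}$, so intersections can have exponential size in Z-representation.

\begin{example}
With exponents up to two, $\cP_n$ needs only $\cO(n^4)$ generators. For $j=1,\dots,n$, let $y=[y_1~\dots~y_{j-1}~1~0~\dots~0]^T$ with $y_i=(1+\alpha_i)/2$, let $\bar\delta=2^{-j}k(y)\in[1/2,1]$ and $z=(3+\beta)/2$, and set
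\[
f_j=2^{-j}\big(2z\,y-z^2\,\ml(\bar\delta y)\big).
\]
This map has $\cO(n^2)$ generators. If $\alpha$ is a sign vector, then $f_j=(1-(1-\bar\delta z)^2)\,y/k(y)$. This point lies on the segment between the vertices $0$ and $y/k(y)$, and it equals the latter for $z=1/\bar\delta$. By Prop.~\ref{prop:ml}, the images of the $f_j$ lie in $\cP_n$, and together they contain all non-zero vertices. Prop.~\ref{prop:comb}, applied to the origin and $n+1$ copies of each $f_j$, yields $\cP_n$.
\end{example}

\subsection{Representations of Degree Two}

For degree two, even a coarse enclosure can require exponential size. The proof applies Grothendieck's theorem and matrix concentration to a polytope of Kashin type \cite{Kashin}. Related arguments connect tensor norms with locally decodable codes \cite{BNR}. Let $\gamma$ be a standard Gaussian vector in $\R^n$, and let $\mathtt{width}(\cS)=\Ex\max_{x\in\cS}\gamma^Tx$. We use four known results.

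\begin{enumerate}
\item[(F1)] Every section of $[-1,1]^m$ by an $n$-dimensional linear subspace has volume at least $2^n$ \cite{Vaaler}.
\item[(F2)] Urysohn's inequality \cite[Ch.~1]{PisierBook}: a convex body $\cP\subset\R^n$ satisfies $\mathtt{width}(\cP)\ge(\operatorname{vol}\cP/\operatorname{vol}\mathcal{B})^{1/n}\,\Ex\|\gamma\|_2$, where $\mathcal{B}$ is the Euclidean unit ball.
\item[(F3)] Grothendieck's theorem \cite[Sec.~2]{PisierGT}: if a real matrix $C$ satisfies $\|Ct\|_1\le K\|t\|_\infty$ for all $t$, then there are probability vectors $\mu,\nu$ such that, for all $s,t$,
\[
s^TCt\le2K\Big(\sum_i\mu_is_i^2\Big)^{1/2}\Big(\sum_k\nu_kt_k^2\Big)^{1/2}.
\]
\item[(F4)] Symmetric $N\times N$ matrices $Q_1,\dots,Q_n$ satisfy $\Ex\|\sum_l\gamma_lQ_l\|\le(2\ln(2N)\,\|\sum_lQ_l^2\|)^{1/2}$ in the spectral norm \cite[Thm.~4.1.1]{Tropp}.
\end{enumerate}

\begin{theorem}
(Quadratic Lower Bound) There is a constant $c>0$ such that, for every $n$, some $A\in\{-1,1\}^{400n\times n}$ defines a polytope $\cP=\{x\mid\|Ax\|_\infty\le1\}$ with the following property. If an SPZ $\cS$ of degree at most two with $p$ factors satisfies $\cP\subseteq\conv(\cS)\subseteq\kappa\cP$ for some $\kappa\ge1$, then
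\[
2p+2\ge\exp(cn/\kappa^2).
\]
\label{thm:lowerQuad}
\end{theorem}

\begin{proof}
\emph{Choice of the polytope.} Let $m=400n$, and let the rows $a_i^T$ of $A$ be independent uniform sign vectors. For $\|x\|_2=1$, Khintchine's inequality gives $\Ex|a_i^Tx|\ge1/\sqrt2$ \cite{Szarek}. Symmetrization and contraction \cite[Lem.~6.3, Thm.~4.12]{LT} each cost a factor of two, so with independent uniform signs $\sigma_i$,
\begin{align*}
&\Ex\sup_{\|x\|_2=1}\bigg|\frac1m\sum_{i=1}^m\big(|a_i^Tx|-\Ex|a_i^Tx|\big)\bigg|\\
&\qquad\le\frac4m\,\Ex\Big\|\sum_{i=1}^m\sigma_ia_i\Big\|_2\le4\sqrt{n/m}=\frac15.
\end{align*}
We can therefore fix $A$ with
\begin{equation}
\tfrac1m\|Ax\|_1\ge\tfrac12\|x\|_2\quad\text{for all }x\in\R^n.
\label{eq:kashin}
\end{equation}
In particular, $A$ is injective and $\cP$ is bounded. By (F1), $\operatorname{vol}(\cP)\det(A^TA)^{1/2}\ge2^n$, and Hadamard's inequality gives $\det(A^TA)\le m^n$. Hence $(\operatorname{vol}\cP)^{1/n}\ge1/(10\sqrt n)$. Since $(\operatorname{vol}\mathcal{B})^{1/n}\le\sqrt{2\pi e/n}$ and $\Ex\|\gamma\|_2\ge\sqrt{2n/\pi}$, (F2) yields
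\begin{equation}
\mathtt{width}(\cS)\ge\mathtt{width}(\cP)\ge\sqrt n/60.
\label{eq:width}
\end{equation}

\emph{Polarization.} Write the map of $\cS$ as $f=f_0+f_1+f_2$ with $f_i$ homogeneous of degree $i$. As $\cP=-\cP$, the values $f(0)$ and $f(\pm\alpha)$ show that $f_0,f_1(\alpha)\in\kappa\cP$ and $f_2(\alpha)\in2\kappa\cP$ on the cube. For $y=(y_0,\alpha)$ and $y'=(y'_0,\alpha')$, define the symmetric bilinear map
\begin{align*}
B(y,y')={}&y_0y'_0f_0+\tfrac12\big(y_0f_1(\alpha')+y'_0f_1(\alpha)\big)\\
&+f_2\big(\tfrac{\alpha+\alpha'}2\big)-f_2\big(\tfrac{\alpha-\alpha'}2\big).
\end{align*}
Then $B(y,y')\in6\kappa\cP$ for $y,y'\in[-1,1]^{p+1}$, and $B(y,y)=f(\alpha)$ if $y_0=1$. Write $B(y,y')=\sum_{j,k=0}^py_jy'_kg_{jk}$ with $g_{jk}=g_{kj}\in\R^n$.

\emph{Reweighting.} Let $C$ have the entry $a_i^Tg_{jk}/m$ in row $(i,j)$ and column $k$. For $\|t\|_\infty\le1$,
\[
\|Ct\|_1=\frac1m\sum_{i=1}^m\max_{\|y\|_\infty\le1}a_i^TB(y,t)\le6\kappa.
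\]
Take $\mu,\nu$ from (F3), and define the positive probability vector
\[
\omega_j=\frac13\Big(\sum_{i=1}^m\mu_{ij}+\nu_j+\frac1{p+1}\Big),\qquad j=0,\dots,p.
\]
For unit vectors $\xi,\xi'\in\R^{p+1}$, put $t_k=\xi_k/\sqrt{\omega_k}$, $u_j=\sum_kt_kg_{jk}$, and $s_{ij}=\operatorname{sign}(a_i^Tu_j)\,\xi'_j/\sqrt{\omega_j}$. Both weighted sums of squares in (F3) are at most three, so
\[
\sum_{j=0}^p\xi'_j\,\frac{\|Au_j\|_1}{m\sqrt{\omega_j}}=s^TCt\le36\kappa.
\]
Maximizing over $\xi'$ and using \eqref{eq:kashin}, we get $\sum_j\|u_j\|_2^2/\omega_j\le(72\kappa)^2$. Let $Q_l$ be the symmetric matrix with entries $(g_{jk})_l/\sqrt{\omega_j\omega_k}$. The last sum equals $\sum_l\|Q_l\xi\|_2^2$. Since $\xi$ was arbitrary, $\|\sum_lQ_l^2\|\le(72\kappa)^2$.

\emph{Comparison of widths.} For $\alpha\in[-1,1]^p$ and $y=(1,\alpha)$, the vector with entries $\xi_j=\sqrt{\omega_j}\,y_j$ has norm at most one, and $\gamma^Tf(\alpha)=\xi^T(\sum_l\gamma_lQ_l)\xi$. By (F4),
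\[
\mathtt{width}(\cS)\le72\kappa\sqrt{2\ln(2p+2)}.
\]
Together with \eqref{eq:width}, this proves the claim with $c=1/(2\cdot4320^2)$.
\end{proof}

After unused factors are deleted, an SPZ of degree two has $p\le2h$. It therefore needs $2^{\Omega(n)}$ generators to represent this polytope, or to enclose it within any constant factor. The order of the exponent is sharp: $\cP$ has $2^{\cO(n)}$ vertices, so $2^{\cO(n)}$ generators suffice by Thm.~\ref{thm:quadratic}. Without the restriction on the degree, Thm.~\ref{thm:halfspace} represents the same polytope exactly with $n^{\cO(1)}$ generators.

\section{Conclusions}

For rational data, sparse polynomial zonotopes contain halfspace polytopes, constrained zonotopes, and zonotope bundles at polynomial cost, although their factors are unconstrained. Exponents up to two suffice for this, whereas multilinear representations and quadratic zonotopes can be exponentially larger. If the size may depend polynomially on the number of vertices, then multilinear maps of degree two already represent every real polytope.

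The polynomial in Thm.~\ref{thm:halfspace} has a high degree, which we have not optimized, and we do not claim that the construction is practical for small systems. We leave open whether a bound polynomial in the number of halfspaces alone holds for real data, and what size is needed for a fixed degree of three or more.

\begin{thebibliography}{99}

\bibitem{Althoff2013} M.~Althoff, ``Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets,'' in \emph{Proc. HSCC}, 2013, pp.~173--182.

\bibitem{Adje2015} A.~Adj\'e, P.-L.~Garoche, and A.~Werey, ``Quadratic zonotopes: An extension of zonotopes to quadratic arithmetics,'' in \emph{Proc. APLAS}, 2015.

\bibitem{SPZ} N.~Kochdumper and M.~Althoff, ``Sparse polynomial zonotopes: A novel set representation for reachability analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021; arXiv:1901.01780.

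\bibitem{Zrep} N.~Kochdumper and M.~Althoff, ``Representation of polytopes as polynomial zonotopes,'' arXiv:1910.07271, 2019.

\bibitem{Mrep} S.~Sigl and M.~Althoff, ``M-representation of polytopes,'' arXiv:2303.05173, 2023.

\bibitem{FU} J.~F. Fernando and C.~Ueno, ``On polynomial images of a closed ball,'' \emph{J. Math. Soc. Japan}, vol.~75, 2023; arXiv:2401.12579 (whose numbering we use).

\bibitem{Bundles} M.~Althoff and B.~H. Krogh, ``Zonotope bundles for the efficient computation of reachable sets,'' in \emph{Proc. IEEE CDC}, 2011.

\bibitem{Scott2016} J.~K. Scott, D.~M. Raimondo, G.~R. Marseglia, and R.~D. Braatz, ``Constrained zonotopes: A new tool for set-based estimation and fault detection,'' \emph{Automatica}, vol.~69, pp.~126--136, 2016.

\bibitem{CPZ} N.~Kochdumper and M.~Althoff, ``Constrained polynomial zonotopes,'' arXiv:2005.08849, 2020.

\bibitem{FMPT} S.~Fiorini, S.~Massar, M.~K. Patra, and H.~R. Tiwary, ``Generalised probabilistic theories and conic extensions of polytopes,'' arXiv:1310.4125, 2013.

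\bibitem{AroraBarak} S.~Arora and B.~Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge Univ. Press, 2009.

\bibitem{GGPR} R.~Gennaro, C.~Gentry, B.~Parno, and M.~Raykova, ``Quadratic span programs and succinct NIZKs without PCPs,'' in \emph{Proc. EUROCRYPT}, 2013.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.

\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Lenstra} H.~W. Lenstra, Jr., ``Integer programming with a fixed number of variables,'' \emph{Math. Oper. Res.}, vol.~8, 1983.

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf, ``Exponential lower bounds for polytopes in combinatorial optimization,'' \emph{J. ACM}, vol.~62, 2015.

\bibitem{BV} E.~Bernstein and U.~Vazirani, ``Quantum complexity theory,'' \emph{SIAM J. Comput.}, vol.~26, 1997.

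\bibitem{Farhi} B.~Farhi, ``An identity involving the least common multiple of binomial coefficients and its application,'' \emph{Amer. Math. Monthly}, vol.~116, 2009.

\bibitem{Kashin} B.~S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, 1977.

\bibitem{BNR} J.~Bri\"et, A.~Naor, and O.~Regev, ``Locally decodable codes and the failure of cotype for projective tensor products,'' \emph{Electron. Res. Announc. Math. Sci.}, vol.~19, 2012.

\bibitem{Vaaler} J.~D. Vaaler, ``A geometric inequality with applications to linear forms,'' \emph{Pacific J. Math.}, vol.~83, 1979.

\bibitem{PisierBook} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge Univ. Press, 1989.

\bibitem{PisierGT} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.

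\bibitem{Tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.

\bibitem{Szarek} S.~J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, 1976.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\end{thebibliography}

\end{document}
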